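\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\PSPACE}{\textsf{PSPACE}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\QBF}{\textsf{QBF}}
\newcommand{\SAT}{\textsf{SAT}}
\newcommand{\hyp}{\mathcal{H}}
\newcommand{\WS}{\mathcal{F}}
\newcommand{\som}{\mathcal{X}}
\newcommand{\kept}{\mathcal{K}}

\title{Degree two Avoider-Enforcer games:\\ the last move decides the complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Oijid proved that \QBF\ is polynomial when each variable appears in at most two clauses, and \PSPACE-complete with three occurrences. He deduced from the second result that Avoider-Enforcer games are \PSPACE-complete on hypergraphs of maximum degree~$8$. We ask whether the first result also passes to these games, and we show that the answer depends on who plays last. If Avoider plays last, the winner on a hypergraph of maximum degree~$2$ can be computed in polynomial time, through a characterization by spanning trees and pairings. If Enforcer plays last, the problem is \PSPACE-complete on linear hypergraphs of maximum degree~$2$ and unbounded rank. This is the smallest possible degree. As a consequence, when Avoider plays last, a single vertex of unbounded degree is enough to make the problem \PSPACE-complete.
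\end{abstract}

\section{Introduction}

For Boolean formulas, hardness begins at three occurrences per variable. Tovey~\cite{Tovey} proved this for \SAT, and Oijid~\cite{Oijid} for \QBF: formulas of maximum degree~$2$ can be evaluated in polynomial time, and formulas of maximum degree~$3$ are as hard as general ones. Oijid then transferred the hardness to positional games of bounded degree. This paper asks whether the tractability of degree~$2$ can be transferred too, for the first convention that he considers.

The \emph{Avoider-Enforcer game} is played on a hypergraph $\hyp=(\som,\WS)$ with nonempty hyperedges. Two players, Avoider (she) and Enforcer (he), alternately claim exactly one unclaimed vertex until none is left. Enforcer wins if Avoider has claimed all the vertices of some hyperedge, and Avoider wins otherwise. The last player is determined by the first player and the parity of $|\som|$. The \emph{degree} of a vertex is the number of hyperedges containing it. The \emph{rank} of $\hyp$ is the largest size of a hyperedge, and $\hyp$ is \emph{linear} if any two hyperedges share at most one vertex.

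Miltzow and Stojakovi\'c~\cite{MS} proved that computing the winner is \NP-hard, and Gledel and Oijid~\cite{GO} that it is \PSPACE-complete in rank~$6$. Oijid~\cite{Oijid} obtained rank~$6$ together with maximum degree~$8$, which is the best published bound on the degree that we know of. The known algorithms concern small ranks. Galliot, Gledel and Parreau~\cite{GGP} classify games by their last player, as we do, and solve hypergraphs of rank~$2$, as well as linear hypergraphs of rank~$3$ when Avoider plays last. For comparison, Maker-Breaker games are polynomial in rank~$3$~\cite{GGS} and \PSPACE-complete in rank~$4$, even with bounded degree~\cite{Galliot}.

In Section~\ref{sec:poly}, we prove that games of maximum degree~$2$ and arbitrary rank are solved in polynomial time when Avoider plays last. In Section~\ref{sec:hard}, we prove that they are \PSPACE-complete when Enforcer plays last, even on linear hypergraphs. Thus, if Avoider starts, the problem in degree~$2$ is polynomial for an odd number of vertices and \PSPACE-complete for an even number. This lowers the degree needed for hardness from $8$ to $2$, and degree~$1$ is trivial. Our reduction uses hyperedges of unbounded size, and we do not know whether the rank can be bounded at the same time.

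We end with two consequences. First, the case where Avoider plays last becomes \PSPACE-complete if one vertex may have unbounded degree. Second, the game on the edges of a graph in which the first player must avoid covering all the nodes is polynomial for an even number of edges and \PSPACE-complete for an odd number.

\section{Complexity of degree two games when Avoider plays last}\label{sec:poly}

During a game, a hyperedge is \emph{dead} if Enforcer has claimed one of its vertices, and \emph{live} otherwise. Enforcer wins if and only if some hyperedge is live at the end. For a family $S$ of hyperedges, $U(S)$ denotes the set of unclaimed vertices that lie in a member of $S$. A pair of vertices is \emph{intact} if both are unclaimed. All our strategies rely on the following remark:
\begin{quote}
The number of unclaimed vertices is odd before each move of the player who plays last, and even before each move of the other player.
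\end{quote}

Let $\hyp$ have maximum degree at most $2$. Its \emph{dual} is the multigraph $G$ whose nodes are the hyperedges of $\hyp$, in which each vertex of degree~$2$ is an edge between the two hyperedges containing it. For $S\subseteq\WS$, let $i(S)$ be the number of edges of $G[S]$. We say that $S$ is \emph{sparse} if $i(S')\le 2|S'|-3$ for every $S'\subseteq S$ with $|S'|\ge2$. This is Laman's condition from rigidity theory~\cite{Laman}. It does not depend on the moves played.

\subsection{Traps are winning for Enforcer}

A \emph{trap} is a sparse family $S$ of live hyperedges such that $|U(S)|<2|S|$. In particular, a trap is nonempty. Two traps $S$ and $S'$ are \emph{separated} if $U(S)\cap U(S')=\emptyset$.

\begin{lemma}\label{lem:trap}
Consider a position of the game on a hypergraph of maximum degree at most $2$.
\begin{enumerate}
\item If Avoider plays last and there is a trap, then Enforcer wins.
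\item If Enforcer plays last and there are two separated traps, then Enforcer wins.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that, unless Avoider has already filled a hyperedge, every inclusion-minimal trap $S$ satisfies $|U(S)|=2|S|-1$. This is clear if $|S|=1$. If $|S|\ge2$, minimality gives $|U(S\setminus\{e\})|\ge2|S|-2$ for every $e\in S$. Hence $|U(S)|>i(S)$, so some vertex of $U(S)$ lies in only one member $e$ of $S$. Then $|U(S)|\ge|U(S\setminus\{e\})|+1\ge2|S|-1$, as required.

Before each of his moves, Enforcer replaces each of his traps by a minimal trap contained in it. In the first case, his trap covers an odd number of unclaimed vertices, out of an even total. In the second case, his two traps cover an even number, out of an odd total. In both cases he can claim a vertex outside his traps. The moves of Avoider preserve traps and their separation. So some hyperedge stays live until the end.
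\end{proof}

\subsection{The winner is computable in polynomial time}

Without the sparsity condition, a trap would just be an obstruction to giving each hyperedge its own pair of vertices. We now show that the families which violate sparsity need no pairs. On them, Avoider uses Lehman's strategy with two spanning trees~\cite{Lehman}, which Hefetz, Krivelevich and Szab\'o~\cite{HKS} used in avoidance games.

A \emph{block} is an inclusion-minimal family of hyperedges that is not sparse.

\begin{theorem}\label{thm:poly}
Let $\hyp=(\som,\WS)$ have maximum degree at most $2$, and suppose that Avoider plays last. Let $B_1,\dots,B_t$ be a maximal collection of pairwise disjoint blocks, and let $\WS_0=\WS\setminus(B_1\cup\dots\cup B_t)$. The following are equivalent:
\begin{enumerate}
\item Avoider has a winning strategy.
\item The starting position contains no trap.
\item One can choose two vertices in each hyperedge of $\WS_0$ so that no vertex is chosen twice.
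\end{enumerate}
Moreover, these conditions can be tested in polynomial time.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:trap} gives $(1)\Rightarrow(2)$. The family $\WS_0$ contains no block, so it is sparse. Under $(2)$, every $S\subseteq\WS_0$ therefore covers at least $2|S|$ vertices, and Hall's theorem gives $(3)$.

Suppose now that $(3)$ holds. By a theorem of Nash-Williams~\cite{NW}, a multigraph in which every nonempty set $W$ of nodes spans at most $2|W|-2$ edges is the union of two edge-disjoint forests. A block $B$ satisfies $|B|\ge2$ and $i(B)\ge2|B|-2$, and its proper subfamilies are sparse. So the theorem applies to any $2|B|-2$ edges of $G[B]$, and $G[B]$ has two edge-disjoint spanning trees. The edges of these trees are vertices of $\hyp$ that lie only in hyperedges of $B$. Hence the trees of $B_1,\dots,B_t$ and the pairs given by $(3)$ use pairwise disjoint sets of vertices.

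For each $B_j$, Avoider maintains a partition of $B_j$ into classes, each connected by edges that Enforcer has claimed. She also maintains two edge-disjoint spanning trees, made of unclaimed edges, of the multigraph obtained by contracting the classes. The classes are initially singletons. When Enforcer claims an edge of one tree, she merges the two classes that it joins. The rest of this tree is again a spanning tree. The other tree now has exactly one cycle, possibly a loop, and she removes from that tree one edge of the cycle.

The trees and the intact pairs always contain an even number of vertices of $\hyp$. Since Avoider plays last, she can always claim a vertex outside them. Consequently, Enforcer claims a vertex of every pair, and all of $\WS_0$ dies. At the end the trees have no edges, so each $B_j$ is a single class. As $|B_j|\ge2$, each of its nodes is incident to an edge claimed by Enforcer, and is dead. This proves $(1)$.

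It remains to give the algorithm. By Hall's theorem, a family $S$ is sparse if and only if, for all distinct $e,f\in S$, each edge of $G[S]$ can be assigned to one of its ends so that $e$ receives no edge, $f$ at most one, and every other node at most two. Thus sparsity is tested by $O(|S|^2)$ bipartite matching computations. In a family that is not sparse, we find a block by deleting members as long as the family stays non-sparse. Removing blocks one after the other yields $\WS_0$, and $(3)$ is one more matching problem.
\end{proof}

\section{Complexity of degree two games when Enforcer plays last}\label{sec:hard}

When Enforcer plays last, Avoider can add one reserved vertex to the usual pairing strategy.

\begin{lemma}\label{lem:reserve}
Suppose that Enforcer plays last. Suppose that, in some position, there are disjoint intact pairs and a vertex $b$ not claimed by Avoider, such that every live hyperedge contains $b$ or one of the pairs. Then Avoider wins.
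\end{lemma}

\begin{proof}
Before each of her moves, Avoider forgets the pairs in which Enforcer has played. If he has claimed $b$, she replaces $b$ by any unclaimed vertex. She then forgets the pair containing $b$, if there is one. The hypothesis still holds. The vertex $b$ and the pairs form a set of odd size, so she can claim a vertex outside it. At the end, no pair is intact and $b$ belongs to Enforcer, so no hyperedge is live.
\end{proof}

Lemmas~\ref{lem:trap} and~\ref{lem:reserve} solve maximum degree~$1$: Enforcer, playing last, wins if and only if there are two hyperedges of size~$1$. The next degree is already as hard as possible.

\begin{theorem}\label{thm:hard}
Computing the winner of an Avoider-Enforcer game in which Enforcer plays last is \PSPACE-complete on linear hypergraphs of maximum degree~$2$ and unbounded rank. This holds for either choice of the first player.
\end{theorem}

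The problem is in \PSPACE\ because a game lasts $|\som|$ moves. We reduce from the evaluation of a formula
\[
\psi=\forall y_1\exists x_1\cdots\forall y_n\exists x_n\ \varphi,
\]
where $n\ge1$ and $\varphi$ is in conjunctive normal form, which is \PSPACE-complete~\cite{SM}. As in~\cite{Oijid}, we view $\psi$ as a game in which Falsifier sets the $y_i$ and Satisfier sets the $x_i$.

Informally, Enforcer asks questions, and pays for each by killing a hyperedge called its gate. Avoider replies by choosing one hyperedge, the answer, that she leaves without a pair. Some of these hyperedges are declared to be in conflict. Two unpaired hyperedges in conflict will give two separated traps. On the other hand, Avoider will survive any number of unpaired hyperedges without conflicts.

\subsection{Questions and answers}

We create $n+4$ \emph{questions} of each of the following \emph{types}. The first coordinate of the type is the \emph{level} of the question.
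\begin{itemize}
\item Type $(i,e,v)$, for $1\le i\le n$ and $e,v\in\{0,1\}$. It reads: ``You chose $x_{i-1}=e$ and I choose $y_i=v$. What is $x_i$?'' For $i=1$, the bit $e$ plays no role.
\item Type $(n+1,e,C)$, for $e\in\{0,1\}$ and each clause $C$ of $\varphi$. It reads: ``You chose $x_n=e$. Why is $C$ satisfied?''
\end{itemize}
The bit $e$ punishes questions asked out of order. Parity clauses play a similar role in the hardness proof of \textsc{Paired SAT}~\cite{GOTT}.

Each question $q$ has a \emph{gate} $g_q$ and a list of \emph{answers}. Its first answer is the \emph{refusal} $r_q$. If $q$ has level at most $n$, its other answers are $V(q,0)$ and $V(q,1)$. If $q$ has type $(n+1,e,C)$, they are:
\begin{itemize}
\item $X(q,\ell)$, for each literal $\ell$ of $C$ on an existential variable;
\item $Y(q,q')$, for each question $q'$ of a type $(i,e',v)$ such that $i\le n$ and $y_i=v$ satisfies $C$;
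\item the \emph{objection} $O(q,q')$, for each question $q'$ of level at least $2$, including $q'=q$.
\end{itemize}
The \emph{hubs} are the gates, the answers, and one more element $M$. The following pairs of hubs are in \emph{conflict}:
\begin{enumerate}
\item $M$ and every refusal;
\item $g_q$ and every answer of $q$ other than $r_q$;
\item $X(q,\ell)$ and $V(q'',u)$, if $q''$ has level $i$ and $x_i=u$ makes $\ell$ false;
\item $Y(q,q')$ and $g_{q'}$;
\item $O(q,q')$ and $g_{q'}$;
\item $O(q,q')$ and $V(q'',e)$, if $q'$ has a type $(i+1,e,\cdot)$ and $q''$ has level $i$.
\end{enumerate}
A \emph{clique} is a set of hubs no two of which are in conflict. Note that refusals are in conflict only with $M$, and $M$ only with refusals.

\begin{lemma}\label{lem:rule}
Suppose that $\psi$ is true, and that distinct questions are asked one at a time in any order. There is a rule choosing an answer to each of them immediately, so that the chosen answers, the gates of the questions not yet asked, and $M$ always form a clique.
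\end{lemma}

\begin{proof}
The rule gradually gives values to the variables and never changes them. A question $q$ of level $i\le n$ always gets the answer $V(q,x_i)$. A question of type $(i,e,\cdot)$ is \emph{regular} if $i=1$ or if $x_{i-1}$ already has the value $e$ when it is asked.

As long as all questions are regular, the levels first appear in increasing order. At the first question $q_i$ of level $i\le n$, of type $(i,e,v)$, we set $y_i=v$ and we set $x_i$ by a winning strategy of Satisfier. At a question $q$ of type $(n+1,e,C)$, all the variables have values, so $C$ has a true literal $\ell$. We answer $X(q,\ell)$ if $\ell$ is existential, and $Y(q,q_i)$ if $\ell$ is a literal on $y_i$.

Let $q^*$ be the first question that is not regular, and let $(i+1,e,\cdot)$ be its type. Either $x_i=1-e$ already, or $x_i$ has no value and we set $x_i=1-e$. We give arbitrary values to all the remaining variables. From then on, starting with $q^*$ itself, each question $q$ of level $n+1$ gets the answer $O(q,q^*)$.

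No refusal is chosen, so conflict 1 does not occur. The gates that could appear in conflicts 2, 4 and 5 belong to questions already asked. Conflicts 3 and 6 do not occur because all the answers of level $i\le n$ carry the value of $x_i$.
\end{proof}

For the converse, consider the following \emph{interrogation}. In round $i=1,\dots,n+1$, Enforcer picks a type of level $i$, and receives an arbitrary answer of some question of this type.

\begin{lemma}\label{lem:interrogation}
If $\psi$ is false, Enforcer can ensure that some received answer is in conflict with $M$, with another received answer, or with the gate of a question whose type he never picked.
\end{lemma}

\begin{proof}
Set $x_0=0$. In round $i\le n$, he picks $(i,x_{i-1},y_i)$, where $y_i$ is given by a winning strategy of Falsifier. A refusal is in conflict with $M$, so we may assume that he never receives one. The answer of round $i$ then gives a value to $x_i$. In the last round, he picks $(n+1,x_n,C)$, where $C$ is a false clause.

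An answer $X(q,\ell)$, with $\ell$ a literal on $x_i$, is in conflict with the answer of round $i$. For an answer $Y(q,q')$, the type of $q'$ was not picked, since $C$ is false, and conflict 4 applies. For an answer $O(q,q')$, either the type of $q'$ was not picked and conflict 5 applies, or this type has the form $(i+1,x_i,\cdot)$ and conflict 6 applies with the answer of round $i$.
\end{proof}

\subsection{Construction of the hypergraph}

Each hub becomes a hyperedge of $\hyp$. We first create the \emph{core vertices}.
\begin{enumerate}
\item We put a vertex $z$ in $M$.
\item Let $q$ be a question with answers $a_0=r_q,a_1,\dots,a_k$, where $k\ge1$. We create $2k+2$ vertices $p,s_0,\dots,s_k,m_1,\dots,m_k$ for $q$, and a hyperedge $w_q=\{p,s_0,\dots,s_k\}$, called the \emph{center} of $q$. We put $p$ in $g_q$, each $s_j$ in $a_j$, and each $m_j$ in both $a_{j-1}$ and $a_j$.
\end{enumerate}
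For each $0\le j\le k$, the core vertices of $q$ are partitioned into the pairs
\[
\Pi_q^j=\bigl\{\{p,s_j\}\bigr\}\cup\bigl\{\{s_l,m_{l+1}\}:0\le l<j\bigr\}\cup\bigl\{\{s_l,m_l\}:j<l\le k\bigr\}.
\]
The center and all the answers of $q$ except $a_j$ contain a pair of $\Pi_q^j$.

To \emph{join} two hyperedges, we create two new vertices, add one to each of the two hyperedges, and create a new hyperedge containing both. The new hyperedge is a \emph{connector}, and the two vertices are \emph{its pair}. There are two kinds of connectors, \emph{locks} and \emph{links}. Each connector has a \emph{support}, which is a clique of at most three hubs.
\begin{enumerate}
\setcounter{enumi}{2}
\item For each clique $\{h,h'\}$ of size $2$, we join $h$ and $h'$ twice: once by a lock, and once by a link $L_{hh'}$. Both have support $\{h,h'\}$.
\item For each link $L_{hh'}$ and each hub $h''$ such that $\{h,h',h''\}$ is a clique, including $h''=h$ and $h''=h'$, we join $L_{hh'}$ and $h''$ by a lock with support $\{h,h',h''\}$.
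\end{enumerate}
Thus a lock consists of its pair only, whereas a link gains further vertices in step~4.

The construction is polynomial, $\hyp$ is linear, and every vertex except $z$ has degree exactly~$2$. Remove from the dual first the locks, then the links, then $M$ and the gates, then the answers of each question in order, and finally the centers. Each node has degree at most $2$ when it is removed. As the dual is a simple graph, any $s\ge2$ of its nodes span at most $2s-3$ edges. Hence \emph{every family of hyperedges of $\hyp$ is sparse}.

The number of vertices is odd, so Enforcer plays last if he starts. If Avoider starts, we add an isolated vertex. The next two subsections allow any number of isolated vertices, and assume only that Enforcer plays last.

\subsection{Avoider wins if the formula is true}

We first show that Avoider can leave a whole clique without pairs. The links supply her with a new reserved vertex each time she needs one.

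\begin{lemma}\label{lem:clique}
Suppose that Enforcer has just played. Let $T$ be a clique of at least two live hubs, and let $\Pi$ be a set of disjoint intact pairs such that:
\begin{itemize}
\item every live hyperedge outside $T$ contains a pair of $\Pi$;
\item $\Pi$ contains the pair of every connector, live or dead, that joins two live hyperedges.
\end{itemize}
Then Avoider wins.
\end{lemma}

\begin{proof}
We use induction on $|T|$. Take distinct $h,h'\in T$. Let $L=L_{hh'}$, and let $u$ be the vertex of its pair that lies in $h$. Let $\Pi'$ be $\Pi$ without the pair of $L$, and let $T'=T\cup\{L\}$. Any two members of $T'$ are joined by a lock. Only $L$ contains both vertices of its pair, so every live hyperedge outside $T'$ contains a pair of $\Pi'$.

While $u$ is unclaimed, it forms a set of odd size with the intact pairs of $\Pi'$, and Avoider plays outside this set. In this way, every live hyperedge outside $T'$ keeps an intact pair of $\Pi'$. Moreover, a pair of $\Pi'$ whose connector joins two live hyperedges is still intact, since a move of Enforcer in it kills one of the two. Consider the first move of Enforcer after which $u$ is claimed or at most one member of $T'$ is live.
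\begin{itemize}
\item If at least two members of $T'$ are live, then he has just claimed $u$, killing $h$ and $L$. The induction hypothesis applies to the live members of $T$ and the intact pairs of $\Pi'$.
\item If exactly one member $A$ of $T'$ is live, then another member $B$ was live before the move. The pair of the lock joining $A$ and $B$ was intact at that time. Since $A$ is still live, the vertex $b$ of this pair in $A$ is unclaimed, and Lemma~\ref{lem:reserve} applies.
\item If no member of $T'$ is live, Lemma~\ref{lem:reserve} applies with $b$ the vertex just claimed. \qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:true}
If $\psi$ is true, Avoider wins on $\hyp$.
\end{lemma}

\begin{proof}
A question is \emph{untouched} as long as its center and all its answers are live. When a move of Enforcer ends this state for a question $q$, Avoider \emph{designates} an answer $a_j$ of $q$ and adopts the pairs $\Pi_q^j$:
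\begin{itemize}
\item If he has claimed a vertex of an answer of $q$, she designates such an answer, which is dead.
\item Otherwise he has claimed $p$, and so killed $g_q$. She regards $q$ as asked, and designates the answer given by Lemma~\ref{lem:rule}.
\end{itemize}
While $M$ is live, she plays outside the set formed by $z$, the core vertices of the untouched questions, the intact adopted pairs, and the intact pairs of connectors. This is possible because these vertices are unclaimed and their number is odd. She never claims $z$, so Enforcer eventually kills $M$. This move kills no other hub and no center.

At that moment, Avoider designates the refusal of each untouched question $q$ and adopts $\Pi_q^0$. Let $T$ be the set of live gates and live designated answers. Let $\Pi$ consist of the intact adopted pairs and the intact pairs of connectors. A live gate belongs to a question that was not asked, and refusals are in conflict only with $M$. So $T$ is a clique by Lemma~\ref{lem:rule}. Avoider was never the first to play in an adopted pair or in the pair of a connector, so $\Pi$ satisfies both conditions of Lemma~\ref{lem:clique}. If $|T|\ge2$, she wins by that lemma. If $T$ is empty, she wins by Lemma~\ref{lem:reserve}, with $b$ the vertex just claimed.

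Suppose finally that $T=\{h\}$. If $h$ is a refusal, its question is untouched, and she designates the answer $a_1$ of this question instead. So we may assume that $h$ is not in conflict with $M$. The pair of the lock joining $h$ and $M$ was intact before the last move. Its vertex $b$ in $h$ is therefore unclaimed, and Lemma~\ref{lem:reserve} applies.
\end{proof}

\subsection{Enforcer wins if the formula is false}

For a family $A$ of hubs and centers, let $\overline{A}$ consist of $A$ and all the connectors whose support meets $A$. Every vertex covered by $\overline A$ is a core vertex of a member of $A$, or belongs to the pair of a connector of $\overline A$. Call $A$ \emph{deficient} if its members are live and cover fewer than $2|A|$ unclaimed core vertices. As long as all connectors are live, we have the following two facts. The second holds because supports are cliques.
\begin{itemize}
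\item[(F1)] If $A$ is deficient, then $\overline A$ is a trap.
\item[(F2)] Suppose that $A$ and $B$ are deficient and cover no common unclaimed core vertex, and that every hub of $A$ is in conflict with every hub of $B$. Then $\overline A$ and $\overline B$ are separated traps.
\end{itemize}
Note that $\{M\}$ and each $\{g_q\}$ are deficient as long as these hubs are live.

\begin{lemma}\label{lem:false}
If $\psi$ is false, Enforcer wins on $\hyp$.
\end{lemma}

\begin{proof}
Enforcer maintains a family $\kept$ of \emph{kept} hyperedges, which initially contains all of them and only shrinks. It always contains $M$ and all the connectors. He ensures that $|U(\kept)|$ is even before each of his moves, and he claims a vertex outside $U(\kept)$, which is possible since he plays last. Thus all kept hyperedges are live. As soon as there are two separated traps, he switches to the strategy of Lemma~\ref{lem:trap} and wins.

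He conducts the interrogation of Lemma~\ref{lem:interrogation}. To \emph{open} a question, he chooses a new question $q$ of the type required in the current round, and removes $g_q$ and $w_q$ from $\kept$. We will see that all the core vertices of $q$ are unclaimed at this time, so exactly one vertex, namely $p$, leaves $U(\kept)$. He opens a first question before the game starts, which makes $|U(\kept)|$ even.

At most one question is \emph{in progress} at any time. Its kept answers form an interval $a_c,\dots,a_d$ with $c<d$, and $m_{c+1},\dots,m_d$ are unclaimed. Each of these answers has exactly one other unclaimed core vertex, its \emph{free vertex}, which lies in no other kept hyperedge. When a question is opened, it is in progress with $c=0$ and $d=k$, and the free vertices are the $s_j$. If the interval shrinks to a single answer, this answer is \emph{received} and the round ends. A received answer is kept from then on, and has at most one unclaimed core vertex.

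If Avoider plays outside $U(\kept)$, Enforcer leaves $\kept$ unchanged. Otherwise, one of the following cases occurs. In each of them, he either obtains two separated traps, or restores the parity by removing an odd number of further vertices from $U(\kept)$.

\begin{enumerate}
\item \emph{She claims a core vertex of an unopened question $q$.} Then (F2) applies to
\[
(A,B)=\begin{cases}
(\{r_q\},\{M\}) & \text{if she claims } s_0,\\
(\{w_q,a_1,\dots,a_k\},\{g_q\}) & \text{if she claims } p,\\
(\{a_1,\dots,a_k\},\{g_q\}) & \text{otherwise.}
\end{cases}
\]
Indeed, $A$ covers respectively $1$, $2k+1$ and $2k-1$ unclaimed core vertices, and conflicts 1 and 2 apply. In particular, as long as this strategy is followed, the core vertices of unopened questions are unclaimed.

\item \emph{She claims a vertex of the pair of a lock $\Lambda$.} Then $\{\Lambda\}$ is a trap. Only one type of level $1$ is ever used, so at least four questions are unopened. One of them has its gate $g$ outside the support of $\Lambda$. By (F1), $\overline{\{g\}}$ is a trap, and it is separated from $\{\Lambda\}$.

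\item \emph{She claims a vertex of the pair of a link, after having played in the pair of another link.} Each of these two links forms a trap together with the locks attached to it in step~4. No lock is attached to two links, so these traps are separated.

\item \emph{She claims a core vertex of the question in progress.} Suppose first that it is $m_{j+1}$ or the free vertex of $a_j$, where $c\le j<d$. Enforcer removes $a_{j+1},\dots,a_d$ from $\kept$, and $2(d-j)-1$ vertices leave $U(\kept)$. If $m_{j+1}$ is unclaimed, it becomes the free vertex of $a_j$. Otherwise, she has claimed the free vertex of $a_d$. He then removes $a_c,\dots,a_{d-1}$, so that $2(d-c)-1$ vertices leave $U(\kept)$, and $m_d$ becomes the free vertex of $a_d$.

\item \emph{She claims $z$, the free vertex of a received answer, or a vertex of the pair of a link outside case 3.} If no question is in progress, Enforcer opens one. Otherwise, he \emph{abandons} the question in progress by removing $a_c,\dots,a_d$ from $\kept$, and $2(d-c)+1$ vertices leave $U(\kept)$.
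\end{enumerate}

Before the last round ends, case 5 occurs at most $n+3$ times: once for $z$, once for each of the first $n$ received answers, and twice for a link. So at most $n+3$ questions are abandoned, and the $n+4$ questions of each type suffice. The strategy is therefore well defined until two separated traps appear or the last round ends. If the game ends earlier, then $M$ is live and Enforcer has won.

When the last round ends, Lemma~\ref{lem:interrogation} gives two hubs $h$ and $h'$ in conflict among $M$, the received answers and the gates of unopened questions. Both are kept, each has at most one unclaimed core vertex, and they share no core vertex. By (F2), $\overline{\{h\}}$ and $\overline{\{h'\}}$ are separated traps, and Enforcer wins.
\end{proof}

Lemmas~\ref{lem:true} and~\ref{lem:false} prove Theorem~\ref{thm:hard}.

\subsection{One vertex of large degree, and games on graphs}

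The standard operation of adding a universal vertex changes the last player. It shows that Theorem~\ref{thm:poly} does not tolerate even one exception to its hypothesis.

\begin{corollary}
Computing the winner of an Avoider-Enforcer game in which Avoider plays last is \PSPACE-complete, even if all the vertices but one have degree at most $2$.
\end{corollary}

\begin{proof}
Take an instance $\hyp$ of Theorem~\ref{thm:hard}, add a new vertex $v$ to all its hyperedges, and keep the same first player. Now Avoider plays last. If she wins on $\hyp$, she follows the same strategy, and wins at once if Enforcer claims $v$.

If Enforcer wins on $\hyp$, he simulates a game on $\hyp$ and keeps one vertex aside, initially $v$. If Avoider claims this vertex before the simulated game is over, he pretends that she has claimed another unclaimed vertex, and puts that one aside instead. When the simulated game is over, Avoider must claim the vertex set aside. She then owns $v$ and a whole hyperedge of $\hyp$.
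\end{proof}

Hypergraphs of degree $2$ also describe a game on the edges of a graph. In the \emph{minimum degree avoidance game}, two players alternately claim one edge, and the first player loses if and only if his edges cover all the nodes. Biased versions have been studied on complete graphs~\cite{HKSS}. The first player wins exactly when his opponent claims all the edges at some node. He is thus Enforcer in the hypergraph whose hyperedges are the stars of the graph.

\begin{corollary}
The winner of the minimum degree avoidance game can be computed in polynomial time on graphs with an even number of edges. The problem is \PSPACE-complete on simple graphs with an odd number of edges.
\end{corollary}

\begin{proof}
Graphs with an isolated node are trivial, so the first statement follows from Theorem~\ref{thm:poly}. For the second, take the dual of the hypergraph $\hyp$ built from $\psi$, without the isolated vertex. Add a disjoint $K_4$, and let $z$ be an edge from $M$ to a node of this $K_4$. The resulting graph is simple and has an odd number of edges. If $\psi$ is false, Enforcer wins by Lemma~\ref{lem:false}, treating the six new edges as isolated vertices.

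If $\psi$ is true, Avoider replies to moves in $\hyp$ by Lemma~\ref{lem:true}. Name the nodes of the $K_4$ so that the first edge claimed there by Enforcer, if any, is $12$. She replies $34$, and afterwards replies within the pairs $\{13,23\}$ and $\{14,24\}$. When Enforcer claims the last vertex of $\hyp$, all the hyperedges of $\hyp$ are dead. Lemma~\ref{lem:reserve} then applies with $b=12$ and those of the two pairs that are intact.
\end{proof}

\end{document}
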